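# Adjacent Majority: A Robust Voting Rule That Needs Few Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The modal ranking rule recovers a ground truth ranking under every monotone noise model, but it needs exponentially many votes even under Mallows noise. We show that robustness becomes affordable when the noise is *unimodal*, meaning that correcting a mistake on two adjacent alternatives never makes a vote less likely. Our rule, *adjacent majority*, compares two alternatives using only the voters who rank them next to each other. On every unimodal distribution over rankings of $m$ alternatives it needs $O(m^2N^2\log m)$ votes, where $N$ is the number needed merely to tell that distribution from its hardest unimodal rival. No rule can improve the exponent of $N$. The proof rests on a new directed isoperimetric inequality for permutations, which is tight up to a constant factor.

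## 1. Introduction

When a crowd ranks designs, translations, or answers by quality, its votes can be read as noisy reports of a correct ranking. This view goes back to Condorcet (1785). In his model, now named after Mallows (1957), a voter gets each pair of alternatives right with a fixed probability $p>1/2$, conditioned on the result being a ranking. Under that model, $\Theta(\log m)$ votes are necessary and sufficient to rank $m$ alternatives correctly (Caragiannis, Procaccia, & Shah, 2013).

In practice the noise is unknown, and classical rules can fail as soon as some pairs are easier than others. Let the truth be $a\succ b\succ c$. Run Condorcet's process with $p=10/11$ for the pair $\{a,b\}$ and $p=4/7$ for the other two pairs. Votes then appear in the following proportions.

| $abc$ | $acb$ | $cab$ | $bac$ | $bca$ | $cba$ |
|---|---|---|---|---|---|
| 160 | 120 | 90 | 16 | 12 | 9 |

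A majority prefers $c$ to $b$, by 219 to 188. The Kemeny rule and all positional scoring rules converge to the wrong ranking.

Caragiannis, Procaccia, and Shah (2014) asked for a rule that converges to the truth under every reasonable noise model. They showed that the *modal ranking* rule, which returns the most frequent vote, does so, and that it is unique within a large family of rules. However, it succeeds only after some voter has submitted the exact truth. Even under the Mallows model this takes exponentially many votes, while the rules that are efficient under that model fail in the example above. This leaves the problem of

> *... designing one voting rule that is robust to unknown noise and, whatever the noise turns out to be, uses not many more votes than are necessary.*

### 1.1 Overview of Results

In the example, consider only the voters who rank $b$ and $c$ next to each other. Among them $b$ wins, by 172 to 129. The *adjacent majority* rule holds all pairwise contests in this way and combines them by the ranked pairs method. It has no parameters and runs in polynomial time.

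We analyze it under *unimodal* noise, where correcting an adjacent pair never makes a vote less likely. This nonparametric class contains Condorcet's model with arbitrary pair-dependent accuracies, the Plackett–Luce model, and all noise models that are monotone in the Kendall tau, footrule, Spearman, or maximum displacement distance. It also contains all their mixtures with a common ground truth. Some restriction is unavoidable: if arbitrary metrics are allowed, no rule can confirm the truth much before it is likely to appear as a vote (Section 2).

Our guarantee holds for each distribution separately. Let $N(P)$ be the number of votes needed by the best rule that is told that the votes come either from $P$ or from one specified unimodal rival with a different ground truth, for the hardest such rival. Theorem 1 in Section 3 shows that adjacent majority, which is told nothing, needs $O(m^2N(P)^2\log m)$ votes. It also tolerates the largest possible fraction of adversarial votes, up to a factor of $8m$. A simple variant keeps the sample bound and is as robust in the limit as the modal ranking rule.

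It is easy to see that adjacent majority converges to the truth. The difficulty is to show that when an adjacent contest is close, the discarded votes could not have settled it either. Theorem 2 in Section 4 establishes this through a directed isoperimetric inequality on the set of rankings, which we prove using optimal transport.

Section 5 shows that no rule can replace $N(P)^2$ by a smaller power (Theorem 3), although the square can be removed for Condorcet's model with pair-dependent accuracies (Theorem 4). Finally, Theorem 5 in Section 6 considers a family that includes all pairwise-majority consistent rules and all positional scoring rules. Within it, robustness forces a rule to count only adjacent comparisons.

### 1.2 Related Work

The closest work is that of Caragiannis et al. (2013, 2014), whose framework we use. Their robustness results concern the limit of infinitely many votes. Finite-sample guarantees are known for parametric families, such as generalized Mallows models (Busa-Fekete, Fotakis, Szörényi, & Zampetakis, 2019) and Mallows models with an unknown $L_\alpha$ distance (Alimohammadi & Asgari, 2025). Chatterjee and Storcken (2020) give conditions under which classical rules select the mode. We know of no earlier rule with a near-optimality guarantee for all unimodal distributions.

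Our noise class is essentially the *strong unimodality* of Critchlow, Fligner, and Verducci (1991). Condorcet's model with pair-dependent accuracies is the Babington Smith model (see Joe & Verducci, 1993). Its parameters are the winning probabilities in adjacent contests, an elementary fact for which we claim no novelty. Measuring difficulty by the hardest single rival is standard in statistics (Donoho & Liu, 1991).

On the technical side, Theorem 2 is an analogue for permutations of the hypercube inequality of Goldreich, Goldwasser, Lehman, Ron, and Samorodnitsky (2000). The link between such inequalities and routing appears in the work of Lehman and Ron (2001) and Chakrabarty and Seshadhri (2024). Karzanov and Khachiyan (1991) represented rankings by cells of a cube to prove an undirected isoperimetric inequality. Ferreira Pinto (2024) used directed transport, together with a heat equation, for the coordinatewise order on the cube. Our order is not a product order, and we rely instead on the displacement convexity of McCann (1997). That tool has also been developed under the causal order of spacetime (McCann, 2020).

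## 2. Preliminaries

Let $A$ be a set of $m\ge2$ alternatives and $\mathcal L(A)$ the set of its rankings. We identify a profile $\pi$ of $n$ votes with its empirical distribution when convenient. A *social welfare function (SWF)* maps profiles to rankings, possibly at random. We write $\mathrm{TV}$ for total variation distance, $\mathbf 1_\sigma$ for the point mass at $\sigma$, and $r_+=\max(r,0)$. Norms of functions on $\mathcal L(A)$ use the counting measure.

**Noise models.** A noise model $G$ assigns a distribution $G(\sigma^*)$ over votes to each ground truth $\sigma^*$. It is *$d$-monotone*, for a metric $d$, if $x$ is at least as likely as $y$ exactly when $d(\sigma^*,x)\le d(\sigma^*,y)$. An SWF is *accurate in the limit* if, on $n$ i.i.d. votes, it returns the ground truth with probability tending to one. It is *monotone-robust* with respect to $d$ if this holds for all $d$-monotone models.

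**Unimodal distributions.** Let $D(x,y)$ be the set of unordered pairs on which rankings $x$ and $y$ disagree. Write $x\le_\sigma y$ if $D(\sigma,x)\subseteq D(\sigma,y)$; this is the weak order rooted at $\sigma$. Its set of *edges* is

$$E_\sigma=\{(x,y): x\le_\sigma y,\ |D(x,y)|=1\}.$$

An edge swaps two adjacent alternatives and introduces one mistake relative to $\sigma$. Whenever $x\le_\sigma y$, bubble sort gives a directed path from $x$ to $y$. A function $f$ is *$\sigma$-decreasing* if $f(x)\ge f(y)$ for all $(x,y)\in E_\sigma$, or equivalently for all $x\le_\sigma y$. Let $\mathcal U_\sigma$ be the set of $\sigma$-decreasing distributions.

**Definition 1** (Unimodality)**.** A distribution $P$ is *unimodal around* $\sigma$ if $P\in\mathcal U_\sigma$ and $\sigma$ is its only mode.

Mixing in a little of $\mathbf 1_\sigma$ shows that these distributions are dense in $\mathcal U_\sigma$.

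Say that a metric *respects betweenness* if $x\le_\sigma y$ implies $d(\sigma,x)\le d(\sigma,y)$. Weighted Kendall tau distances do, and by convexity so do the $\ell_p$ distances between position vectors. Unimodal distributions are exactly those produced by noise models that are monotone in some such metric (Lemma 4 in the appendix).

**The need for a restriction.** Let $P$ have mode $\sigma^*$ with $P(\sigma^*)=q\le1/2$, and take any $\tau\ne\sigma^*$. The distribution $Q=(1-2q)P+2q\mathbf 1_\tau$ has the unique mode $\tau$. Every such distribution equals $G(\tau)$ for a model $G$ that is monotone in some metric (Caragiannis et al., 2014, Lemma 7 of the full version). Since $\mathrm{TV}(P,Q)\le2q$, an SWF that is correct with probability $2/3$ on both needs at least $1/(6q)$ votes. The exponential cost of the modal ranking rule is thus inherent in allowing all metrics.

**Benchmarks.** We measure the difficulty of a distribution in two ways.

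**Definition 2.** Let $P$ be unimodal around $\sigma^*$, and let $\varepsilon(P,\tau)=\min_{Q\in\mathcal U_\tau}\mathrm{TV}(P,Q)$. For $\tau\ne\sigma^*$, let $N(P,\tau)$ be the least $n$ with the following property. For every $Q$ unimodal around $\tau$, some SWF, which may depend on $P$ and $Q$, returns the correct ranking from $n$ votes with probability at least $2/3$ under each of $P$ and $Q$. Set

$$\varepsilon(P)=\min_{\tau\ne\sigma^*}\varepsilon(P,\tau),\qquad N(P)=\max_{\tau\ne\sigma^*}N(P,\tau).$$

Because the mode is unique, $\varepsilon(P)>0$ and $N(P)$ is finite. Success under both distributions requires $1/3\le\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$. Hence

$$N(P,\tau)\ge\frac1{3\varepsilon(P,\tau)}\qquad\text{and}\qquad N(P)\ge\frac1{3\varepsilon(P)}.\tag{1}$$

**Ranked pairs.** Given antisymmetric weights $w(a,b)$, the ranked pairs method (Tideman, 1987) scans ordered pairs by non-increasing weight, breaking ties arbitrarily. It locks in $a\succ b$ unless doing so creates a cycle. We need just one of its properties.

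**Lemma 1.** *Let $w,\hat w$ be antisymmetric weights that differ by at most $\eta$ on every pair, and suppose $w(a,b)\ge0$ whenever $a\succ_\sigma b$. Then ranked pairs applied to $\hat w$ puts $a$ above $b$ whenever $w(a,b)>2\eta$.*

*Proof.* A pair with $\hat w>\eta$ has $w>0$, so it agrees with $\sigma$. These pairs are scanned first and contain no cycle, so all are locked in. They include every pair with $w>2\eta$. ■ (Proof of Lemma 1)

## 3. Adjacent Majority is Near-Optimal on Every Distribution

Let $\mathrm{adj}_P(a,b)$ be the probability under $P$ that $a$ is ranked *immediately* above $b$. The *adjacent margin* is

$$\mu_P(a,b)=\mathrm{adj}_P(a,b)-\mathrm{adj}_P(b,a).$$

**Definition 3** (Adjacent Majority)**.** On a profile $\pi$, the adjacent majority rule applies ranked pairs to the weights $\mu_\pi$.

**Theorem 1.** *Let $P$ be unimodal around $\sigma^*$, let $\delta\in(0,1)$, and draw $n$ independent votes from $P$.*

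*(a) If $n>288\,m^2N(P)^2\ln(m^2/\delta)$, adjacent majority returns $\sigma^*$ with probability at least $1-\delta$.*

*(b) Let $n$ be arbitrary, let an adversary who sees the votes replace at most $\alpha n$ of them, and put $\eta=\sqrt{2\ln(m^2/\delta)/n}+2\alpha$. With probability at least $1-\delta$, the output $\tau$ satisfies $\varepsilon(P,\tau)\le2m^3\eta$, and it equals $\sigma^*$ if $\varepsilon(P)>4m\eta$.*

Three remarks explain the strength of these bounds. First, $N(P)$ is a lower bound for every trustworthy procedure. Suppose that a procedure may abstain, but returns a wrong ranking with probability at most $1/3$ under every unimodal distribution. Then it needs at least $N(P)$ votes to return $\sigma^*$ with probability $2/3$ under $P$, even if it was designed with $P$ in mind.

Second, part (b) is informative when there are too few votes to find the truth. By Equation (1), a wrong output is a ranking that no such procedure could have ruled out with fewer than $1/(6m^3\eta)$ votes.

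Third, in the limit the rule withstands any adversarial fraction $\alpha<\varepsilon(P)/(8m)$. No SWF that is accurate in the limit for all unimodal distributions withstands $\alpha>\varepsilon(P)$. Indeed, by a maximal coupling, such an adversary can with probability tending to one turn the votes into a sample from a rival of $P$.

The proof uses the total *violation* of a function $f$ relative to a ranking $\tau$:

$$V_\tau(f)=\sum_{(x,y)\in E_\tau}\big(f(y)-f(x)\big)_+ .$$

Theorem 2 in Section 4 states that

$$\varepsilon(P,\tau)\le2m\,V_\tau(P).\tag{2}$$

*Proof of Theorem 1.* We express violations in terms of margins, show that the output reverses only small margins, and then apply Equation (2).

**Step 1:** Let $a\succ_{\sigma^*}b$. The edges of $E_{\sigma^*}$ that swap $a$ and $b$ match the rankings with $a$ immediately above $b$ to those with $b$ immediately above $a$. Thus $\mu_P(a,b)$ is the sum of $P(x)-P(y)$ over these edges $(x,y)$, and every term is nonnegative. The set $E_\tau$ is obtained from $E_{\sigma^*}$ by reversing the edges that swap a pair in $D(\sigma^*,\tau)$. Therefore, for every $\tau$,

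$$V_\tau(P)=\sum_{a\succ_{\sigma^*}b,\ b\succ_\tau a}\mu_P(a,b).\tag{3}$$

**Step 2:** Before corruption, each empirical margin is an average of independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all margins are within $\sqrt{2\ln(m^2/\delta)/n}$ of their means. The adversary moves each by at most $2\alpha$. On this event, Lemma 1 shows that every pair $a\succ_{\sigma^*}b$ reversed by the output $\tau$ has $\mu_P(a,b)\le2\eta$.

**Step 3:** Equations (2) and (3) now give $\varepsilon(P,\tau)\le2m\binom m2\cdot2\eta\le2m^3\eta$. If $\tau\ne\sigma^*$, then $\tau$ reverses some pair that is consecutive in $\sigma^*$. Let $\sigma'$ be $\sigma^*$ with only this pair swapped. Then

$$\varepsilon(P)\le\varepsilon(P,\sigma')\le2mV_{\sigma'}(P)\le4m\eta.$$

This proves (b). Under the hypothesis of (a), with $\alpha=0$, we have $4m\eta<1/(3N(P))\le\varepsilon(P)$ by Equation (1). ■ (Proof of Theorem 1)

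The same proof applies to independent voters with different unimodal distributions around $\sigma^*$, taking $P$ to be their average.

As an illustration, take the Mallows model $P(x)\propto\theta^{|D(\sigma^*,x)|}$ with fixed $\theta\in(0,1)$ and $\sigma^*=a_1\succ\dots\succ a_m$. Here $P(\sigma^*)\le(1+\theta)^{-(m-1)}$, so the modal ranking rule needs exponentially many votes. Let $J_i$ count the alternatives better than $a_i$ that a vote places below $a_i$. These counts are independent truncated geometric variables (Fligner & Verducci, 1986), so $\Pr[J_i\ge t]\le\theta^t$. If $J_i=J_{i+1}=0$ and $J_{i+1+t}<t$ for all $t\ge1$, then $a_i$ is immediately above $a_{i+1}$. Hence

$$\mu_P(a_i,a_{i+1})=(1-\theta)\,\mathrm{adj}_P(a_i,a_{i+1})\ge(1-\theta)^3\prod_{t\ge1}(1-\theta^t)>0.$$

By Step 2, adjacent majority needs only $O(\log m)$ votes, which is the optimal order.

Robustness in the limit to all other monotone noise can be added at little cost. Define the *combined rule* to return the most frequent vote if its frequency exceeds every other by more than $2n^{-1/4}$, and to follow adjacent majority otherwise.

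**Corollary 1.** *The combined rule is monotone-robust with respect to all metrics. It satisfies Theorem 1(a) with failure probability at most $\delta+2e^{-\sqrt n/2}$.*

*Proof.* Order $\mathcal L(A)$ arbitrarily. The empirical distribution function is uniformly within $t$ of the true one except with probability $2e^{-2nt^2}$ (Massart, 1990). Taking $t=n^{-1/4}/2$, all frequencies are within $n^{-1/4}$ of their probabilities except with probability $2e^{-\sqrt n/2}$. On this event, only the true mode can have the required lead. Under any monotone model the ground truth is the unique mode, so on this event it has that lead once $n$ is large. ■ (Proof of Corollary 1)

This is consistent with the uniqueness theorem of Caragiannis et al. (2014). The threshold depends on $n$, so the combined rule is not a generalized scoring rule.

## 4. How Far is a Distribution from Being Unimodal?

To prove Equation (2), we must turn a distribution with a small violation into a nearby $\tau$-decreasing one. The obstacle is that correcting a single edge may force changes at exponentially many other rankings. Nevertheless, the best global correction costs only $O(m)$ times the violation.

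**Theorem 2.** *For every ranking $\tau$ and every $f:\mathcal L(A)\to\mathbb R$, there is a $\tau$-decreasing function $g$ with*

$$\|f-g\|_1\le2m\,V_\tau(f).$$

*Moreover, every distribution $P$ satisfies*

$$\frac{V_\tau(P)}{2(m-1)}\le\min_{Q\in\mathcal U_\tau}\mathrm{TV}(P,Q)\le2m\,V_\tau(P).$$

The factor $2m$ is tight up to a constant. Let $m$ be even, and let $x_k$ be $\tau$ with its top alternative moved to position $k$. Then $x_1\le_\tau\dots\le_\tau x_m$, and for $k\ge2$ the only edge into $x_k$ comes from $x_{k-1}$. The uniform distribution $P$ on the second half of this chain has $V_\tau(P)=2/m$. Every $Q\in\mathcal U_\tau$ gives that half probability at most $1/2$, so $\mathrm{TV}(P,Q)\ge1/2$.

We use one result from optimal transport. A *plan* is a finite, compactly supported measure $\gamma$ on pairs $(u,v)\in\mathbb R^m\times\mathbb R^m$. Its *cost* is $\int\|u-v\|^2\,d\gamma$. Let $\gamma^t$ be its image under the map $T_t(u,v)=(1-t)u+tv$.

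**Lemma 2** (McCann, 1997)**.** *Suppose that $\gamma$ has minimum cost among all plans with the same marginals, and that both marginals have Lebesgue density at most $c$. Then $\gamma^t$ has density at most $c$ for every $t\in[0,1]$.*

This is the limit, as $p\to\infty$, of McCann's theorem that $\gamma^t$ has a density whose $p$-th power has an integral convex in $t$.

The next lemma is the heart of the paper. For nonnegative weights $\lambda(x,y)$ on the pairs $x<_\tau y$, write $\mathrm{out}(x)=\sum_y\lambda(x,y)$ and $\mathrm{in}(y)=\sum_x\lambda(x,y)$.

**Lemma 3** (Routing Lemma)**.** *If $\mathrm{out}(z)\le1$ and $\mathrm{in}(z)\le1$ for all $z$, then there is a flow $\varphi:E_\tau\to[0,2m]$ such that every function $h$ satisfies*

$$\sum_z\big(\mathrm{in}(z)-\mathrm{out}(z)\big)h(z)=\sum_{(x,y)\in E_\tau}\varphi(x,y)\big(h(y)-h(x)\big).\tag{4}$$

*Proof.* Call a point $u\in(0,1)^A$ *generic* if its coordinates are distinct, and let $[u]$ rank the alternatives by decreasing coordinate. The *cell* $C_x=\{u:[u]=x\}$ is open and has volume $1/m!$. Let $\nu$ be $m!$ times Lebesgue measure, so that $\nu(C_x)=1$. Define the open set

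$$R=\bigcup_{x\le_\tau y}C_x\times C_y.$$

Along a line segment, the difference of two coordinates changes sign at most once. Consequently,

$$(u,v)\in R\ \text{ and }\ w=T_t(u,v)\text{ generic}\quad\Longrightarrow\quad[u]\le_\tau[w]\le_\tau[v].\tag{5}$$

We will move mass along such segments, show that it never accumulates, and deduce that little of it crosses any one wall between cells.

**Step 1:** Let $\nu_0=\sum_x\mathrm{out}(x)\,\nu|_{C_x}$ and $\nu_1=\sum_y\mathrm{in}(y)\,\nu|_{C_y}$. Both are at most $\nu$. Call a plan *admissible* if it has these marginals and is concentrated on $R$. One admissible plan is $\sum\lambda(x,y)\,\nu|_{C_x}\otimes\nu|_{C_y}$.

The boundaries of cells are null for both marginals, so concentration on $R$ is equivalent to concentration on its compact closure. The admissible plans therefore form a weakly compact set. Let $\gamma$ be one of minimum cost, and let $\Gamma$ be the intersection of its support with $R$. We claim two properties.

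1. The restriction $\gamma_{xy}$ of $\gamma$ to $C_x\times C_y$ has minimum cost among *all* plans with its marginals.
2. If $(u,v),(u',v')\in\Gamma$ and $(u,v'),(u',v)\in R$, then $\langle u-u',v-v'\rangle\ge0$.

For the first, any plan with the marginals of $\gamma_{xy}$ is concentrated on $C_x\times C_y$. Substituting it for $\gamma_{xy}$ keeps $\gamma$ admissible, so it cannot be cheaper.

For the second, a negative inner product would mean that

$$\|u-v'\|^2+\|u'-v\|^2<\|u-v\|^2+\|u'-v'\|^2 .$$

This inequality, and the membership of the crossed pairs in $R$, persist on small disjoint neighborhoods of $(u,v)$ and $(u',v')$. Take portions of $\gamma$ of equal positive mass in these neighborhoods. Coupling the sources of each portion independently with the targets of the other gives a cheaper admissible plan, a contradiction.

**Step 2:** We show that $\gamma^t\le\nu$ for each $t\in(0,1)$. By the first property and Lemma 2, each piece satisfies $\gamma_{xy}^t\le\nu$. In particular, it is concentrated on the Borel set $Z_{xy}$ of generic points in $T_t(\Gamma\cap(C_x\times C_y))$. It suffices to show that the sets $Z_{xy}$ are pairwise disjoint.

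Suppose that $w=T_t(u,v)=T_t(u',v')$ is generic, with both pairs in $\Gamma$. By Equation (5), both $[u]$ and $[u']$ lie below $[w]$, and both $[v]$ and $[v']$ lie above it. By transitivity, $(u,v')$ and $(u',v)$ are in $R$. Since $t(v-v')=-(1-t)(u-u')$, the second property gives

$$0\le\langle u-u',v-v'\rangle=-\frac{1-t}{t}\|u-u'\|^2 .$$

Thus $u=u'$ and $v=v'$, which proves disjointness.

**Step 3:** Let $\mathrm{time}_B(u,v)$ be the measure of $\{t\in(0,1):T_t(u,v)\in B\}$. Step 2 and Fubini's theorem give $\int\mathrm{time}_B\,d\gamma\le\nu(B)$ for every Borel set $B$. Now let $F$ be a measurable set of segments and $(B_\rho)_{\rho>0}$ a family of Borel sets. If each segment in $F$ spends time at least $\rho$ in $B_\rho$ for all sufficiently small $\rho$, then Fatou's lemma gives

$$\gamma(F)\le\liminf_{\rho\to0}\frac{\nu(B_\rho)}{\rho}.\tag{6}$$

We apply this twice, using the fact that a difference of coordinates changes at rate at most $2$ along a segment.

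First, fix distinct unordered pairs $\{a,b\}$ and $\{c,d\}$. Let $B_\rho$ consist of the points of the cube with $|w_a-w_b|<\rho$ and $|w_c-w_d|<\rho$, so that $\nu(B_\rho)=O(\rho^2)$. A segment on which both pairs tie at a time $t_0\in(0,1)$ stays in $B_\rho$ while $|t-t_0|<\rho/2$. By Equation (6), such segments have measure zero. Almost every segment therefore reverses one pair at a time. By Equation (5), the cells it visits form a directed path in $E_\tau$ from $[u]$ to $[v]$.

Let $\varphi(x,y)$ be the $\gamma$-measure of the segments whose path uses the edge $(x,y)$. Writing $h([v])-h([u])$ as a telescoping sum along the path and integrating gives Equation (4).

Second, fix an edge $(x,y)$ that swaps $a$ and $b$, and let $B_\rho=\{w\in C_x\cup C_y:|w_a-w_b|<\rho\}$. In this set, the $m-1$ coordinates other than $w_b$ have a prescribed order, and $w_b$ lies in an interval of length $2\rho$ around $w_a$. Hence

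$$\nu(B_\rho)\le m!\cdot\frac{2\rho}{(m-1)!}=2m\rho .$$

A segment that passes from $C_x$ to $C_y$ at time $t_0$ lies in $B_\rho$ for $0<|t-t_0|<\rho/2$, once $\rho$ is small. Equation (6) yields $\varphi(x,y)\le2m$. ■ (Proof of Lemma 3)

*Proof of Theorem 2.* Let $g$ minimize $\|f-g\|_1$ subject to $g(x)\ge g(y)$ for all $x<_\tau y$. By linear programming duality,

$$\|f-g\|_1=\max_\lambda\sum_z\big(\mathrm{in}(z)-\mathrm{out}(z)\big)f(z),\tag{7}$$

where $\lambda$ ranges over nonnegative weights on these pairs with $|\mathrm{in}(z)-\mathrm{out}(z)|\le1$ for all $z$.

Choose a maximizer of least total weight. If $\lambda(x,z)$ and $\lambda(z,y)$ were both positive, we could lower both by a small amount and raise $\lambda(x,y)$ by that amount. This would preserve $\mathrm{in}-\mathrm{out}$ and reduce the total weight. So at every $z$, one of $\mathrm{in}(z)$ and $\mathrm{out}(z)$ is zero, and both are at most $1$. Lemma 3 with $h=f$ now gives

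$$\|f-g\|_1=\sum_{(x,y)\in E_\tau}\varphi(x,y)\big(f(y)-f(x)\big)\le2m\,V_\tau(f).$$

Next let $f=P$ be a distribution. Replacing $g$ by $g_+$ keeps it $\tau$-decreasing and does not increase its distance from $P$. If $g=0$, then $2mV_\tau(P)\ge1$ and the upper bound is trivial. Otherwise $Q=g/\|g\|_1$ lies in $\mathcal U_\tau$, and $\|Q-g\|_1=|1-\|g\|_1|\le\|P-g\|_1$. Hence $\mathrm{TV}(P,Q)\le\|P-g\|_1\le2mV_\tau(P)$.

Finally, each ranking lies on $m-1$ edges. Every $Q\in\mathcal U_\tau$ therefore satisfies $V_\tau(P)\le V_\tau(P-Q)\le(m-1)\|P-Q\|_1$, which is the lower bound. ■ (Proof of Theorem 2)

## 5. Is the Square Necessary?

The rules in the definition of $N(P)$ know on which rankings the two distributions differ. A rule without this knowledge can need quadratically more votes.

**Theorem 3.** *Let $N\ge16$ be an integer, $m\ge8\log_2N+10$, and $n\le N^2/200$. For every SWF there is a unimodal distribution $P$ with $N(P)\le12N$ on which the SWF, given $n$ votes, errs with probability greater than $1/3$.*

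Since $m$ may be logarithmic in $N$, no SWF achieves a bound of the form $\mathrm{poly}(m)\,N(P)^{2-c}$ with $c>0$.

*Proof.* We hide the evidence about one pair in a random set of rankings.

**Step 1:** Let $k=4\lceil\log_2N\rceil$ and $\sigma=a_1\succ\dots\succ a_m$. For $i=0,\dots,k$, call $\{a_{2i+1},a_{2i+2}\}$ *block* $i$. Identify $(\beta,y)\in\{0,1\}\times\{0,1\}^k$ with the ranking obtained from $\sigma$ by swapping the indicated blocks, where $\beta$ refers to block $0$. These rankings form a downward closed set for $\le_\sigma$, on which the order is coordinatewise.

Let $B$ be the set of $y$ with at most $k/4$ ones, let $\Lambda$ be the set with exactly $k/4$ ones, and let $M=2|B|$. Then $M\ge4^{k/4}\ge N^2$. Each layer of $B$ is at most a third the size of the next, so $|\Lambda|\ge M/3$. Put $r=\lfloor M/N\rfloor$, so that $1/(2N)\le r/M\le1/N$.

Let $Q_0$ be uniform on $\{0,1\}\times B$. For $S\subseteq\Lambda$ of size $r$, let $P_S$ be uniform on the same set with $\{1\}\times S$ removed. Only maximal elements were removed, so $P_S\in\mathcal U_\sigma$.

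**Step 2:** We show that $12N$ votes distinguish $P_S$ from any $Q\in\mathcal U_\tau$ with $\tau\ne\sigma$, with both error probabilities at most $1/4$.

Suppose that $\tau$ reverses block $0$. Then $Q(1,y)\ge Q(0,y)$ for all $y$. Answer $\sigma$ exactly when at least two votes lie in $\{0\}\times S$ and none lies in $\{1\}\times S$. Under $Q$ this has probability at most $1/4$. Under $P_S$, each half of the sample misses $\{0\}\times S$ with probability at most $e^{-3}$, so the error is below $1/4$.

Otherwise, $\tau$ reverses another consecutive pair of $\sigma$, whose adjacent margin under $Q$ is then at most $0$. Under $Q_0$, the bit $\beta$ is fair and independent of $y$, and each other block is swapped with probability at most $1/4$. If the pair is a block, its margin under $Q_0$ is at least $1/2$. If not, it is never reversed and is adjacent with probability at least $3/8$. Since $\mathrm{TV}(P_S,Q_0)=r/M\le1/16$, its margin under $P_S$ is at least $1/4$. Comparing the empirical margin with $1/8$ errs with probability at most $e^{-12N/128}<1/4$.

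**Step 3:** Let $\bar P$ be the average of $P_S^n$ over all $S$. For independent uniform choices $S$ and $S'$, put $I=|S\cap S'|$. Then

$$\sum_x\frac{P_S(x)P_{S'}(x)}{Q_0(x)}=1+\frac{MI-r^2}{(M-r)^2}\le1+\frac{2I}{M}.$$

The variable $I$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}(r,r/|\Lambda|)$ (Hoeffding, 1963). As $2n/M\le1$,

$$1+\chi^2(\bar P\,\|\,Q_0^n)\le\mathbb E\,e^{2nI/M}\le\exp\!\Big(\frac{r^2}{|\Lambda|}\cdot\frac{4n}{M}\Big)\le e^{12n/N^2}<\frac{17}{16}.$$

Thus $\mathrm{TV}(\bar P,Q_0^n)\le\frac12\sqrt{\chi^2}\le1/8$.

Let $\sigma'$ be $\sigma$ with block $0$ swapped. Under $Q_0$, the given SWF returns one of $\sigma,\sigma'$ with probability at most $1/2$. Exchanging the names $a_1$ and $a_2$ preserves $Q_0$, so we may assume that this ranking is $\sigma$. For some $S$, the SWF then returns $\sigma$ under $P_S$ with probability at most $5/8$.

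Take $P=(1-\xi)P_S+\xi\mathbf 1_\sigma$, which is unimodal around $\sigma$. For small $\xi>0$, the SWF succeeds with probability below $2/3$, while the tests of Step 2 err with probability at most $1/3$. ■ (Proof of Theorem 3)

Evidence cannot be hidden in this way in Condorcet's model with pair-dependent accuracies $p_{ab}\in(1/2,1)$. With $\theta_{ab}=(1-p_{ab})/p_{ab}$, that model is

$$P(x)\propto\prod_{\{a,b\}\in D(\sigma^*,x)}\theta_{ab}.\tag{8}$$

**Theorem 4.** *Let $P$ be as in Equation (8). Given $n>1152\,m^2N(P)\ln(2m^2/\delta)$ votes, ranked pairs applied to the weights $\sqrt{\mathrm{adj}_\pi(a,b)}-\sqrt{\mathrm{adj}_\pi(b,a)}$ returns $\sigma^*$ with probability at least $1-\delta$.*

*Proof.* Let $w(a,b)=\sqrt{\mathrm{adj}_P(a,b)}-\sqrt{\mathrm{adj}_P(b,a)}$, which is positive when $a\succ_{\sigma^*}b$. Fix a consecutive pair $a\succ_{\sigma^*}b$, and let $\tau$ be $\sigma^*$ with this pair swapped. The edges of $E_\tau$ along which $P$ increases are those that swap $a$ and $b$. They are pairwise disjoint, and each has $P(x)=\theta_{ab}P(y)$. Hence

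$$\sum_{(x,y)\in E_\tau}\Big(\sqrt{P(y)}-\sqrt{P(x)}\Big)_+^2=\big(1-\sqrt{\theta_{ab}}\big)^2\mathrm{adj}_P(a,b)=w(a,b)^2 .$$

A quadratic version of Theorem 2 (Lemma 5 in the appendix) gives $Q\in\mathcal U_\tau$ with $\mathrm{TV}(P^j,Q^j)^2\le8jm^2w(a,b)^2$ for all $j$. At $j=N(P,\tau)$ the left side is at least $1/9$, since $Q$ is a limit of distributions unimodal around $\tau$. So $w(a,b)^2\ge1/(72m^2N(P))$.

A binomial variable $X$ satisfies $\Pr[|\sqrt X-\sqrt{\mathbb EX}|>\sqrt\ell]\le2e^{-\ell}$ (Okamoto, 1959). Take $\ell=\ln(2m^2/\delta)$. With probability at least $1-\delta$, all empirical weights are within $2\sqrt{\ell/n}$ of $w$. The bound on $n$ gives $w(a,b)>4\sqrt{\ell/n}$ for every consecutive pair, and Lemma 1 completes the proof. ■ (Proof of Theorem 4)

## 6. Impossibility for Rules That Count Other Comparisons

One might expect a voter who places $a$ far above $b$ to provide the best evidence about that pair. We show that giving such voters any weight destroys robustness.

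A *tally* is a nonzero antisymmetric function $s$ on pairs of positions, with $s(i,j)\ge0$ for $i<j$. The *$s$-margin* of $(a,b)$ is the average of $s(\text{position of }a,\text{position of }b)$ over the votes. An SWF is *$s$-consistent* if it returns $\sigma$ whenever all pairs $a\succ_\sigma b$ have positive $s$-margin.

Taking $s(i,j)=1$ for $i<j$ gives exactly the pairwise-majority consistent rules of Caragiannis et al. (2013), such as the Kemeny rule. The positional scoring rule with scores $\alpha_1\ge\dots\ge\alpha_m$ is consistent with $s(i,j)=\alpha_i-\alpha_j$. Adjacent majority corresponds to $s(i,i+1)=1$ and zero at larger gaps.

**Theorem 5.** *Let $s$ be a tally. Some $s$-consistent SWF is accurate in the limit for all unimodal distributions if and only if $s(i,i+1)>0$ for all $i<m$ and $s(i,j)=0$ whenever $j-i\ge2$.*

*Proof.* Suppose that $s$ has this form. As in Step 1 of the proof of Theorem 1, the expected $s$-margin of a pair $a\succ_{\sigma^*}b$ is a positive combination of nonnegative differences $P(x)-P(y)$. For a consecutive pair, one of these has $x=\sigma^*$ and is positive. By Lemma 1 and the law of large numbers, ranked pairs on the $s$-margins is accurate in the limit. It is clearly $s$-consistent.

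For the converse, let $\sigma=a_1\succ\dots\succ a_m$ and $M_\sigma(x)\propto2^{-|D(\sigma,x)|}$. Exchanging two correctly ordered alternatives, adjacent or not, strictly increases the number of mistakes. So every pair $a\succ_\sigma b$ has a positive expected $s$-margin under $M_\sigma$. We distinguish two cases. In each, $\sigma'$ denotes $\sigma$ with $a_i$ and $a_{i+1}$ swapped.

**(a) Some $s(i,j)$ with $j-i\ge2$ is positive.** Choose such a pair with $j-i$ minimal. Let $P_0$ move $a_i$ to a uniformly random position in $\{i,\dots,j\}$, keeping the other alternatives in order. Then $P_0\in\mathcal U_\sigma$. Only the pairs $(a_i,a_h)$ with $i<h\le j$ are ever reversed, and the expected $s$-margin of such a pair is

$$\frac1{j-i+1}\left(\sum_{k=i}^{h-1}s(k,h)-\sum_{k=h}^{j}s(h-1,k)\right).$$

The terms $s(h-1,h)$ cancel. By minimality, the only other nonzero term is $s(i,j)$. It appears in the first sum when $h=j$ and in the second when $h=i+1$. Thus $(a_i,a_{i+1})$ has a negative margin, and all other pairs $a\succ_\sigma b$ have nonnegative margins.

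For small $\xi>0$, the distribution $(1-\xi)P_0+\xi M_\sigma$ is unimodal around $\sigma$, and all its margins strictly agree with $\sigma'$. Every $s$-consistent SWF converges to $\sigma'$.

**(b) Some $s(i,i+1)$ is zero.** The sum $M_\sigma+M_{\sigma'}$ is constant across the edges that swap $a_i$ and $a_{i+1}$, and decreases along the other edges of $E_\sigma$. So $P=(M_\sigma+M_{\sigma'}+\mathbf 1_\sigma)/3$ is unimodal around $\sigma$. A vote's contribution to the $s$-margin of $(a_i,a_{i+1})$ has mean zero and positive variance. All other pairs $a\succ_\sigma b$ have positive expected margins. By the central limit theorem, the margins strictly agree with $\sigma'$ with probability tending to $1/2$, and then every $s$-consistent SWF errs. ■ (Proof of Theorem 5)

## 7. Discussion

A unimodal distribution has $m!-1$ free parameters. Equation (3) and Theorem 2 show that its $\binom m2$ adjacent margins determine, up to factors linear in $m$, its distance from every competing explanation of the votes. This is why a robust rule need not wait for the truth to be submitted. To decide between two neighboring rankings, the modal ranking rule compares frequencies across one edge. Adjacent majority pools all $(m-1)!$ edges that ask the same question.

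Two questions remain. The factor $m$ in Theorem 2 and the exponent of $N(P)$ in Theorem 1 are optimal, but we do not know whether another rule can improve the factor $m^2$ in Theorem 1. Also, the Hamming and Cayley distances do not respect betweenness, so for noise monotone in them Corollary 1 promises only accuracy in the limit. It would be valuable to know how far the noise class can be enlarged before near-optimality with few votes is lost.

## Appendix

**Lemma 4.** *A distribution $P$ is unimodal around $\sigma$ if and only if $P=G(\sigma)$ for a noise model $G$ that is monotone in a metric respecting betweenness.*

*Proof.* The "if" direction follows from the definitions. For the converse, set $d(x,x)=0$, and for $x\ne y$ set

$$d(x,y)=1+\max\{P(\sigma)-P(z):D(\sigma,z)\subseteq D(x,y)\}.$$

This function is symmetric and its nonzero values lie in $[1,2]$, so it is a metric. It is non-decreasing in the set $D(x,y)$, so it respects betweenness. As $P$ is $\sigma$-decreasing, $d(\sigma,x)=1+P(\sigma)-P(x)$ for $x\ne\sigma$. Together with uniqueness of the mode, this shows that $P(x)\ge P(y)$ exactly when $d(\sigma,x)\le d(\sigma,y)$. Take $G(\sigma)=P$, and take $G(\tau)$ proportional to $e^{-d(\tau,\cdot)}$ for $\tau\ne\sigma$. ■ (Proof of Lemma 4)

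**Lemma 5.** *Suppose that the edges of $E_\tau$ along which a distribution $P$ strictly increases are pairwise disjoint, and let*

$$W=\sum_{(x,y)\in E_\tau}\Big(\sqrt{P(y)}-\sqrt{P(x)}\Big)_+^2 .$$

*Then some $Q\in\mathcal U_\tau$ satisfies $\mathrm{TV}(P^j,Q^j)^2\le8jm^2W$ for all $j\ge1$.*

*Proof.* We may assume that $8m^2W<1$. Apply the proof of Theorem 2 to $f=\sqrt P$, obtaining $g$, $\varphi$, and $\Delta=\mathrm{in}-\mathrm{out}$. Put $h=f-g$. Equation (7) reads

$$\|h\|_1=\langle\Delta,h\rangle+\langle\Delta,g\rangle.$$

The first term is at most $\|h\|_1$ because $|\Delta|\le1$. The second is at most $0$ by Equation (4). Both bounds are therefore tight. It follows that $\Delta(z)h(z)=|h(z)|$ for all $z$, and that $g$ is constant across every edge with positive flow.

Now apply Equation (4) to the function $h|h|$, using the inequality $u|u|-v|v|\le(u-v)_+(|u|+|v|)$ for real $u,v$:

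$$\|h\|_2^2=\langle\Delta,h|h|\rangle\le2m\sum_{(x,y)\in E_\tau}\big(f(y)-f(x)\big)_+\big(|h(x)|+|h(y)|\big)\le2m\sqrt{2W}\,\|h\|_2 .$$

The last step uses the Cauchy–Schwarz inequality and the disjointness of the contributing edges. Hence $\|f-g_+\|_2^2\le\|h\|_2^2\le8m^2W<1$, and in particular $g_+\ne0$.

Let $Q=g_+^2/\|g_+\|_2^2\in\mathcal U_\tau$ and $\kappa=\sum_x\sqrt{P(x)Q(x)}$. The squared distance from the unit vector $f$ to the line spanned by $g_+$ is $1-\kappa^2$, so $1-\kappa^2\le8m^2W$. The standard bound on total variation in terms of the affinity $\kappa$ gives $\mathrm{TV}(P^j,Q^j)^2\le1-\kappa^{2j}\le j(1-\kappa^2)$. ■ (Proof of Lemma 5)

## References

Alimohammadi, Y., & Asgari, K. (2025). Mallows model with learned distance metrics: Sampling and maximum likelihood estimation. arXiv:2507.08108.

Busa-Fekete, R., Fotakis, D., Szörényi, B., & Zampetakis, M. (2019). Optimal learning of Mallows block model. In *Proceedings of the 32nd Conference on Learning Theory (COLT)*.

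Caragiannis, I., Procaccia, A. D., & Shah, N. (2013). When do noisy votes reveal the truth? In *Proceedings of the 14th ACM Conference on Electronic Commerce (EC)*, pp. 143–160.

Caragiannis, I., Procaccia, A. D., & Shah, N. (2014). Modal ranking: A uniquely robust voting rule. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence (AAAI)*, pp. 616–622.

Chakrabarty, D., & Seshadhri, C. (2024). Directed hypercube routing, a generalized Lehman-Ron theorem, and monotonicity testing. arXiv:2409.02206.

Chatterjee, S., & Storcken, T. (2020). Frequency based analysis of collective aggregation rules. *Journal of Mathematical Economics*, *87*, 56–66.

Condorcet, M. de (1785). *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Imprimerie Royale.

Critchlow, D. E., Fligner, M. A., & Verducci, J. S. (1991). Probability models on rankings. *Journal of Mathematical Psychology*, *35*(3), 294–318.

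Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, *19*(2), 633–667.

Ferreira Pinto, R., Jr. (2024). Directed isoperimetry and monotonicity testing: A dynamical approach. arXiv:2404.17882.

Fligner, M. A., & Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, *48*(3), 359–369.

Goldreich, O., Goldwasser, S., Lehman, E., Ron, D., & Samorodnitsky, A. (2000). Testing monotonicity. *Combinatorica*, *20*(3), 301–337.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Joe, H., & Verducci, J. S. (1993). On the Babington Smith class of models for rankings. In *Probability Models and Statistical Analyses for Ranking Data*, pp. 37–52. Springer.

Karzanov, A., & Khachiyan, L. (1991). On the conductance of order Markov chains. *Order*, *8*, 7–15.

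Lehman, E., & Ron, D. (2001). On disjoint chains of subsets. *Journal of Combinatorial Theory, Series A*, *94*(2), 399–404.

Mallows, C. L. (1957). Non-null ranking models. *Biometrika*, *44*, 114–130.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, *18*(3), 1269–1283.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, *128*(1), 153–179.

McCann, R. J. (2020). Displacement convexity of Boltzmann's entropy characterizes the strong energy condition from general relativity. *Cambridge Journal of Mathematics*, *8*(3), 609–681.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, *10*, 29–35.

Tideman, T. N. (1987). Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, *4*(3), 185–206.
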